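# How Fast a Scale Change Can Be Tracked: Limits of Generalized Regression Neural Networks and the Minimax $L_2$ Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rutkowski showed that generalized regression neural networks (GRNN) can follow the regressions $\phi(\omega_nx)$ and $\phi(x-\lambda_n)$ when neither the shape $\phi$ nor its motion is known. We determine how much room for improvement remains. The noise is Gaussian, the input density is bounded above and below on a $p$-dimensional cube, and $\phi$ has $r\ge2$ bounded derivatives. 1) For $\omega_n=n^t$ we construct a family of plants such that any procedure linear in the outputs, including every GRNN, fails on almost all members with $t>1/(p+1)$. Any procedure at all fails on almost all members with $t\ge1/p$. 2) One nonlinear procedure converges in $L_2$ for all $t<1/p$. For $p\ge2$ it runs in polynomial time. 3) For scale of order $W\ge1$, arbitrary motion of speed at most $\delta\le1$, and $n\ge W/\delta$, the minimax integrated squared error at time $n$ has exact order $\min\{1,(\delta W^{p-1})^{2r/(2r+p)}+\delta^{2/3}\}$, provided that $\log W\le\delta^{-1/7}$ if $p=1$. Linear procedures converge uniformly only if $\delta W^p\to0$.**

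***Index Terms*—Generalized regression neural networks (GRNN), lower bounds, minimax rate, movable argument, registration, scale change.**

## I. Introduction

The generalized regression neural network (GRNN) [17] estimates a regression function by a kernel-weighted average of the observed outputs. Rutkowski [16] adapted it to time-varying plants by means of a stochastic approximation gain. Two of his models, "scale change" and "movable argument," are special cases of

$$Y_n=\phi(\omega_nX_n-\lambda_n)+Z_n \tag{1}$$

where $X_n\in R^p$, and $\phi$, $\omega_n$, $\lambda_n$ are unknown. For $\omega_n=n^t$ and smoothness $r>p$, he obtained pointwise convergence in probability when

$$t<\frac{r-p}{r(p+1)-p} \tag{2}$$

(see [16, Sec. XII]). The bound increases to $1/(p+1)$ with $r$. We ask whether this limit is imposed by the problem or by the network.

Related work can be divided into three groups.

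a) Later GRNN for data streams [7], [11] and kernel estimates for locally stationary regression [19] are still linear in the outputs.

b) The theory of learning under drift bounds the change between time steps and then discounts old data. It includes the cube-root law of Barve and Long [2], the minimax rates for drifting densities of Mazzetto and Upfal [14], and the weighted risk minimization of Brock and Nagler [4], [5]. These bounds do not use the fact that old observations in (1) describe the present shape in other coordinates. The general idea of learning whole sequences from a structured class appears in Bartlett, Ben-David, and Kulkarni [1].

c) Work on registration does use this fact. The closest model is that of Hartmann *et al.* [9], who recover a fixed image from sparse frames under a *parametric* translation and leave nonparametric drifts to later research. Romanov, Bendory, and Ordentlich [15] study fully observed high-dimensional signals under independent cyclic shifts. Aligning blocks of sparse frames and merging them is established imaging practice [13].

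In (1), one point is seen per step, the motion is nonparametric, and unseen parts of $\phi$ keep entering the input domain. To our knowledge the minimax risk of this problem has not been determined. Under the assumptions of Section II we obtain the following results.

1) We give explicit plants showing that $1/(p+1)$ is a barrier for all procedures linear in the outputs, and that $1/p$ is a barrier for all procedures.
2) We find the minimax $L_2$ risk at the current instant up to constants, with no logarithmic gap. For $p=1$ a weak growth restriction on the scale is needed.
3) We construct one procedure that converges in $L_2$ for every $t<1/p$. For $p\ge2$ it uses Parzen GRNN preceded by a polynomial-time registration of the inputs.

Linear estimates are known to lose speed on spatially inhomogeneous or nonconvex classes [6], [10]. Here every regression function is uniformly smooth in $x$, and linear estimates lose convergence itself.

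Section II states the problem. Sections III and IV contain the examples and lower bounds. Sections V and VI describe the two procedures, and Section VII treats nonstationarity of power type. All proofs are collected in the Appendix.

## II. Problem Description

Let $|\cdot|$ be the maximum norm and $A=[-1,1]^p$. We make the following assumptions throughout.

i) The inputs $X_i$ are i.i.d. on $A$, with an unknown density $f$ satisfying $0<f_-\le f\le f_+$.

ii) The $Z_i$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and are independent of the inputs.

iii) The shape $\phi$ belongs to the set $\mathcal H$ of $C^r$ functions on $R^p$ whose partial derivatives of orders $0,\dots,r$ are bounded by 1. Here $r\ge2$ is an integer.

Positive constants $c,C$ depend only on $p,r,\sigma,f_\pm$ and may change from line to line. The Lebesgue $L_2(S)$ norm is $\|\cdot\|_S$.

A *map* is a function $Ux=\omega x-\lambda$ with $\omega\in R$ and $\lambda\in R^p$. Its norm is $|U|=|\omega|+|\lambda|=\max_{x\in A}|Ux|$. Put $T_ix=\omega_ix-\lambda_i$ and $\phi_i=\phi\circ T_i$. The *risk* of an estimate $\hat\phi_n$, built from the first $n$ observations, is $E\|\hat\phi_n-\phi_n\|_A^2$. Up to constants, this is the excess value of the $L_2$ criterion (3) in [16].

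Let $W\ge1$, $0<\delta\le1$, and $n\ge W/\delta$. The class $\mathcal P(W,\delta)$ consists of the plants (1) with

$$W\le\omega_n\le2W,\qquad |T_{i+1}-T_i|\le\delta\quad(i<n). \tag{3}$$

Its subclasses $\mathcal P_{\rm sc}$ (scale change) and $\mathcal P_{\rm mov}$ (movable argument) have $\lambda_i\equiv0$ and $\omega_i\equiv W$, respectively.

A procedure is *linear* if

$$\hat\phi_n(x)=\sum_{i=1}^nw_iY_i,\qquad w_i=w_{ni}(x;X_1,\dots,X_n) \tag{4}$$

for some measurable real weights. The networks of [16] are linear for every choice of Parzen or orthogonal series kernels, gains, and bandwidths. We will also use the window GRNN

$$\hat\phi_n(x)=\frac{\sum_{i\in I}Y_iK_i(x)}{\sum_{i\in I}K_i(x)},\qquad K_i(x)=\mathbf 1\{\tilde X_i\in A',\ |x-\tilde X_i|\le\rho\} \tag{5}$$

where $A'\subset A$ is a cube and $0/0=0$. It is linear when $\tilde X_i=X_i$.

## III. Plants That Cannot Be Tracked

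Fix a smooth function $g$ that vanishes for $|z|\ge1$ and equals $\kappa(1+z^{(1)})$ for $|z|\le3/4$. Take $\kappa>0$ so small that its derivatives of orders $0,\dots,r$ are bounded by $2^{-p}$. For $0<h\le1$ and $|\xi_j|\le1$,

$$\phi_{\xi,h}(z)=h^r\sum_{j\in\mathbb Z^p}\xi_j\,g(z/h-j) \tag{6}$$

belongs to $\mathcal H$, because at most $2^p$ terms contribute at any point.

Let $\mu$ be the law of independent fair signs $\xi_j$, and consider the plants

$$\phi_n(x)=\phi_{\xi,1}(n^tx). \tag{7}$$

Let $X\in A\setminus\{0\}$ be a test point, either fixed or random and independent of the data. A procedure *follows* a plant if $\hat\phi_n(X)-\phi_n(X)\to0$ in probability. For fixed $X$ this is the weak convergence of [16]. For $X$ with density $f$, it is necessary for the risk to vanish.

*Theorem 1:*

a) For every linear procedure, the pairs $(\xi,t)$ with $t>1/(p+1)$ for which it follows (7) form a null set of $\mu\times$Lebesgue measure.

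b) For every procedure and every $t\ge1/p$, the $\xi$ for which it follows (7) form a $\mu$-null set.

The plants in this theorem are fixed once and for all. In a) the designer may know that $\omega_n$ is an exact power, and may know an arbitrarily short interval containing $t$. In b) the designer may know $t$.

## IV. Lower Bounds on the Speed of Convergence

### A. Linear Procedures

*Theorem 2:* Let $\nu=\min\{1,\delta W^p\}$ and $\gamma=\min\{2/3,\ 2r/(2r+p+1)\}$. On each of $\mathcal P_{\rm sc}$ and $\mathcal P_{\rm mov}$, the maximal risk of every linear procedure is at least $c\nu^\gamma$. If $\delta W^p\le1$, a linear window GRNN has risk at most $C\nu^{2/(p+3)}$ on $\mathcal P(W,\delta)$.

Thus uniform linear tracking is possible if and only if $\delta W^p\to0$.

### B. Arbitrary Procedures

Define

$$\varepsilon^2=\max\left\{(\delta W^{p-1})^{2r/(2r+p)},\ \delta^{2/3}\right\}. \tag{8}$$

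*Theorem 3:* On each of $\mathcal P_{\rm sc}$ and $\mathcal P_{\rm mov}$, the maximal risk of every procedure is at least $c\min\{1,\varepsilon^2\}$.

The two powers of $W$ have a geometric meaning. The visible part of $\phi$ consists of about $W^p$ unit cells, and it stays in place for about $1/\delta$ steps. A linear procedure must learn this whole volume again in every such period. New cells, however, enter only through the surface, at a rate of order $\delta W^{p-1}$ per step.

## V. A Procedure With Optimal Speed of Convergence

A joint least-squares fit of shape and motion controls the error averaged over time. To control it at time $n$, we treat points according to their distance from the boundary of $A$, which determines how long they are sure to have been visible.

If $\varepsilon$ exceeds a small constant $\varepsilon_0$, put $\hat\phi_n=0$. Otherwise let $\zeta=\varepsilon^{2/(2r+1)}$, and let $\mathcal S$ be the set of $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge\max\{\varepsilon^2,\zeta/W\}$. For each $s\in\mathcal S$ define three nested shells

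$$S_a=\{x:\ s/2-as/8\le1-|x|\le s+as/8\},\qquad a=0,1,2$$

and the numbers

$$\eta=\varepsilon s^{-1/4},\quad k=\left\lfloor\frac{sW}{32\delta}\right\rfloor,\quad q=\lceil\delta^{-5/6}\rceil,\quad m=\lceil\varepsilon^{-2}s^{-1/4}\rceil. \tag{9}$$

Let $I_1,I_2,I_3$ be consecutive blocks of $k,q,m$ instants, the last ending at $n$.

A *$B$-path* is a sequence of maps with $|U_i|\le BW$ and $|U_{i+1}-U_i|\le B\delta$. To *fit* a finite family of function sequences $(G_i)$ on $(I,S)$ means to minimize

$$\sum_{i\in I}\mathbf 1\{X_i\in S\}(Y_i-G_i(X_i))^2$$

over the family. The Appendix specifies finite nets $\Psi\subset\mathcal H$ of shapes and $\Pi_B(I)$ of $B$-paths, both of accuracy $C\eta$.

*Step 1 (shape):* Fit $(\psi\circ U_i)$ on $(I_1,S_2)$, with $\psi\in\Psi$ and $(U_i)\in\Pi_3(I_1)$. Keep the shape $\hat\psi$.

*Step 2 (position):* Fit $(\hat\psi\circ U_i)$ on $(I_2,S_1)$, with $(U_i)\in\Pi_6(I_2)$. Keep the last map $\hat U$ of the fitted path.

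*Step 3 (correction):* For a map $\Delta$, put $L\Delta(x)=\nabla\hat\psi(\hat Ux)\cdot\Delta x$. Take a maximal set $\mathcal N$ of maps with $|\Delta|\le30q\delta$ whose images $L\Delta$ are $m^{-1/2}$-separated in $L_2(S_0)$. Fit the time-constant functions $\hat\psi\circ(\hat U+\Delta)$, $\Delta\in\mathcal N$, on $(I_3,S_0)$. Call the result $\hat g_s$.

Set $\hat\phi_n=\hat g_s$ on the shell $S_0$ belonging to $s$. On the remaining boundary layer use $\hat g_{s_*}$, where $s_*=\min\mathcal S$.

*Theorem 4:* Suppose that $p\ge2$, or that $p=1$ and $\log W\le\delta^{-1/7}$. Then this procedure has risk at most $C\min\{1,\varepsilon^2\}$ on $\mathcal P(W,\delta)$. Consequently,

$$\inf_{\hat\phi_n}\sup_{\mathcal P(W,\delta)}E\|\hat\phi_n-\phi_n\|_A^2\asymp\min\left\{1,\ (\delta W^{p-1})^{\frac{2r}{2r+p}}+\delta^{\frac23}\right\} \tag{10}$$

and the same holds for $\mathcal P_{\rm sc}$ and $\mathcal P_{\rm mov}$.

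The motion need not be identifiable. In particular, $\phi$ may be periodic or constant on large sets.

## VI. The GRNN With Registered Inputs

The preceding procedure uses exhaustive search. A cheaper one compares outputs at nearly coinciding inputs.

Fix $0<\eta\le1/12$, and put $\rho=\eta/W$ and $A'=\{|x|\le1-6\eta\}$. Let $\mathcal U$ consist of the maps $\mathrm{id}+\Delta$ such that $|\Delta|\le5\eta$ and the coefficients of $\Delta$ lie in $\rho\mathbb Z$. Then $\#\mathcal U\le(11W)^{p+1}$. Let $R$ be the least odd integer not below $8\log(W\#\mathcal U/\eta)$, and let $m=\lfloor\eta/(2R\delta)\rfloor$.

Going backward from $n$, form frames $l=0,\dots,\lfloor W\rfloor$ of $2Rm$ instants each. Split the first half of frame $l$ into $R$ groups $J_{l,a}$ of size $m$.

*Step 1 (registration):* For $l\ge1$, $U\in\mathcal U$, and $1\le a\le R$, average $(Y_i-Y_j)^2$ over the pairs

$$i\in J_{l,a},\quad j\in J_{0,a},\quad X_j\in A',\quad|X_i-UX_j|\le\rho. \tag{11}$$

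An empty average is zero. Let $\hat U_l$ minimize the median of these $R$ averages.

*Step 2 (smoothing):* Apply (5) to the second halves of the frames $l\ge1$, with $\tilde X_i=\hat U_l^{-1}X_i$ for $i$ in frame $l$. Truncate the result to $[-1,1]$.

*Theorem 5:* There is a constant $c_0>0$ such that, if

$$\delta W^{p-1}\le\eta^{p+2},\qquad\delta W^{p/2}\log(W/\eta)\le c_0\eta^{3+p/2} \tag{12}$$

then this network has risk at most $C\eta$ on $\mathcal P(W,\delta)$. For fixed $p$, the number of operations is polynomial in $W$ and $1/\delta$.

*Remark 1:* The procedures of Theorems 4 and 5 read at most the last $W/(6\delta)$ observations. The speed bound in (3) is needed only at those instants.

## VII. Nonstationarity of Power Type

For convergence alone, $W$ and $\delta$ need not be known.

*Theorem 6:* There is one procedure whose risk tends to zero for every plant (1) such that

$$|\omega_n|=O(n^t),\qquad|T_{n+1}-T_n|=O(n^{-b})$$

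for some $0\le t<1/p$ and $b>(p-1)t$. For $p\ge2$ it runs in time polynomial in $n$.

This covers $\omega_n=n^t$ for all $0\le t<1/p$. It also covers the sequences $\omega_n=n^{t_1}\cos n^{t_2}$ from the introduction of [16] whenever $t_1,t_2\ge0$ and $pt_1+t_2<1$. Table I compares the ranges.

**TABLE I. Upper End of the Range of $t$ for $\phi(n^tx)$**

| | General | $p=1,\ r=2$ | $p=2,\ r=4$ |
|---|---|---|---|
| Guarantee of [16] (pointwise, smooth $f$, $r>p$) | (2) | $1/3$ | $1/5$ |
| Threshold for linear procedures ($L_2$) | $1/(p+1)$ | $1/2$ | $1/3$ |
| Guarantee of Theorem 5 ($L_2$) | $\min\{1/p,\,2/(p+2)\}$ | $2/3$ | $1/2$ |
| Threshold for all procedures ($L_2$) | $1/p$ | $1$ | $1/2$ |

*Example 1 (scale change):* For $W=n^t$, $\delta=n^{t-1}$, and $0<t<1/p$, the minimax risk is of order

$$n^{-2r(1-pt)/(2r+p)}+n^{-2(1-t)/3}.$$

For $1/(p+1)\le t<1/p$ it therefore decreases polynomially, while the maximal risk of every linear procedure stays bounded away from zero.

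*Example 2 (movable argument):* For $W=1$, $\delta=n^{t-1}$, and $0<t<1$, the minimax risk is of order $n^{-(1-t)\min\{2/3,\,2r/(2r+p)\}}$. By Theorem 2, linear procedures are polynomially slower whenever $r\le p$.

## VIII. Summary and Discussions

The range (2) approaches the best possible one for linear procedures as $r$ grows, so no new kernel or gain sequence can extend it past $1/(p+1)$. Using the outputs to reposition old inputs extends the range to $1/p$, and no procedure goes further.

Our positive results concern the $L_2$ risk and do not assert convergence at a prescribed point. We have not determined the exact linear minimax rate, or shown that (10) is attainable in polynomial time. For $p=1$ and $2/3\le t<1$, we do not know whether a polynomial-time procedure can converge uniformly on $\mathcal P(n^t,n^{t-1})$.

## Appendix

### Proof of Theorem 1

Drive all plants by the same inputs and noise. For a given $t$, let $e_n(\xi)=\hat\phi_n(X)-\phi_n(X)$. Let $j_n$ be a lattice point nearest to $n^tX$, so that $g(n^tX-j_n)\ge\kappa/2$. Write $\xi^j$ for $\xi$ with its $j$th sign reversed.

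*Lemma 1:* Suppose that the set $\Xi$ of followed $\xi$ has $\mu(\Xi)>0$. Let $B_n\ge0$ be random variables, not depending on $\xi$, with $|e_n(\xi)-e_n(\xi^{j_n})|\ge B_n$ for all $\xi$. Then $B_n\to0$ in probability.

*Proof:* Reversing a sign preserves $\mu$, so

$$\min\{1,B_n\}\,\mu\{\xi\in\Xi:\xi^{j_n}\in\Xi\}\le2\int_\Xi\min\{1,|e_n(\xi)|\}\,d\mu.$$

The expectation of the right side tends to zero by dominated convergence. Approximating $\Xi$ by sets depending on finitely many signs shows that $\mu\{\xi\in\Xi:\xi^j\in\Xi\}\to\mu(\Xi)$ as $|j|\to\infty$. Since $|j_n|\to\infty$, the lemma follows. ∎

The sign $\xi_{j_n}$ can affect $Y_i$ only on the event $F_i(t)=\{|i^tX_i-n^tX|\le2\}$. Condition on $X=x$ and let $t\ge t_0>0$. This event forces $n^t|x|\le3i^t$, hence $i\ge(|x|/3)^{1/t_0}n$. Therefore

$$F_i(t)\subset\{|X_i-(n/i)^tx|\le C_xn^{-t_0}\},\qquad P(F_i(t)\mid X=x)\le C_xn^{-pt_0}. \tag{13}$$

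Here $C_x$ may also depend on $x$ and on the range of $t$.

For b), use (13) with $t_0=1/p$. The conditional probability that no $F_i(t)$, $i\le n$, occurs has lower limit at least $e^{-C_x}$. By Fatou's lemma, the unconditional probability has a positive lower limit. On this event, reversing $\xi_{j_n}$ leaves the data unchanged and moves the target by at least $\kappa$. Taking $B_n$ to be $\kappa$ times its indicator, Lemma 1 gives $\mu(\Xi)=0$.

For a), suppose the contrary. By Fubini's theorem, there are $1/(p+1)<t_0<t_1$ and a set $\Gamma\subset[t_0,t_1]$ of positive measure such that $\mu(\Xi)>0$ for each $t\in\Gamma$. Given the inputs and $X$, the error $e_n$ is Gaussian with variance $\sigma^2\sum w_i^2$. At least one plant is followed, so $\sum w_i^2\to0$ in probability.

For $t\in\Gamma$, Lemma 1 applies to

$$B_n(t)=2\Big|\sum_iw_i\,g(i^tX_i-j_n)-g(n^tX-j_n)\Big|.$$

Moreover, $\kappa\le\min\{1,B_n(t)\}+2\sum_i|w_i|\mathbf 1_{F_i(t)}$. Put $\pi_i=\int_{t_0}^{t_1}\mathbf 1_{F_i(t)}\,dt$. The weights do not depend on $t$, so integration gives

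$$\kappa\,\mathrm{Leb}(\Gamma)\le\int_\Gamma\min\{1,B_n(t)\}\,dt+2\Big(\sum w_i^2\Big)^{1/2}\Big(\sum\pi_i^2\Big)^{1/2}. \tag{14}$$

The integral tends to zero in mean. For $i<n$, the derivative of $(n/i)^t$ in $t$ is at least $(n-i)/n$. Thus (13) gives $\pi_i\le C_xn^{1-t_0}/(n-i)$. It also gives $E[\pi_i\mid X=x]\le C_xn^{-pt_0}$ for all $i\le n$. Hence

$$E\Big[\sum\pi_i^2\,\Big|\,X=x\Big]\le C_x\big(n^{-pt_0}+n^{1-(p+1)t_0}\log n\big)\to0.$$

The right side of (14) tends to zero in probability, which is a contradiction. ∎

### Proof of Theorem 2

Let $Q=[1/2,1]^p$ and let $e_1$ be the first unit vector. For $0<d\le1$, put $m=\lceil d/\delta\rceil\le n$ and $d_i=d(i-n+m)_+/m$. Consider the two motions

$$T_ix=Wx,\qquad T_i'x=\begin{cases}Wx+d_ix&\text{for }\mathcal P_{\rm sc}\\ Wx+d_ie_1&\text{for }\mathcal P_{\rm mov}.\end{cases} \tag{15}$$

Both satisfy (3). Use the shapes (6) with fair random signs, and take either

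$$h=1,\ d=\nu^{1/3}/4\qquad\text{or}\qquad h=\nu^{1/(2r+p+1)},\ d=h/4.$$

In both cases $d\le h/4$, $m\le5d/\delta$, and $d^3h^{2r+p-2}\le\nu$.

Fix $x\in Q$. Let $j$ be a lattice point nearest to $Wx/h$, and put

$$g_h(z)=h^rg(z/h-j),\quad u_0=g_h(T_n'x)-g_h(T_nx),\quad u_i=g_h(T_i'X_i)-g_h(T_iX_i).$$

Both $T_nx$ and $T_n'x$ lie where $g_h$ is affine, so $u_0\ge\kappa h^{r-1}d/2$. For $1\le i\le n-m$ we have $u_i=0$. Each other $u_i$ is bounded by $Ch^{r-1}d$ and is nonzero with probability at most $C(h/W)^p$. Therefore

$$E\sum_{i\ge1}u_i^2\le\frac{Cd^3h^{2r+p-2}}{\delta W^p}\le C.$$

Condition on the inputs and average over signs and noise. By orthogonality of the signs, the mean squared error at $x$ under $(T_i)$ is at least $\beta^2+\sigma^2\sum w_i^2$, where $\beta=\sum w_ig_h(T_iX_i)-g_h(T_nx)$. The same holds under $(T_i')$ with the corresponding $\beta'$, and $\beta'-\beta=\sum w_iu_i-u_0$. By the Cauchy–Schwarz inequality, the sum of the two errors is at least

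$$\frac12\Big[\Big(\sum_{i\ge1} w_iu_i-u_0\Big)^2+\sigma^2\sum_{i\ge1} w_i^2\Big]\ge\frac{\sigma^2u_0^2}{2(\sigma^2+\sum_{i\ge1}u_i^2)}.$$

Jensen's inequality and integration over $Q$ bound the maximal risk below by $ch^{2r-2}d^2$. The two choices give $c\nu^{2/3}$ and $c\nu^{2r/(2r+p+1)}$.

For the upper bound we use a variant of the usual kernel estimate bound (cf. [8]).

*Lemma 2:* Let $A'$ have side at least 1, and let $\rho\le1$ and $|\omega_n|\le2W$. Suppose that $Y_i=G_i(\tilde X_i)+Z_i$ for $i\in I$, with $|G_i|\le1$. Let the $\tilde X_i$ be independent of each other and of the noise, with densities between $c$ and $C$ on $A'$. Then (5) satisfies

$$E\|\hat\phi_n-\phi_n\|_{A'}^2\le C\Big[\max_{i\in I}\|G_i-\phi_n\|_{A'}^2+(\rho W)^2+\frac1{\#I\,\rho^p}\Big].$$

*Proof:* For $x\in A'$, the denominator of (5) has mean $a_x\ge c\,\#I\rho^p$ and variance at most $a_x$. It is below $a_x/2$ with probability at most $4/a_x$, and the conditional mean squared error is then at most $4+\sigma^2$. Otherwise that error is at most

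$$\frac4{a_x}\sum_iK_i(x)(G_i-\phi_n)^2(\tilde X_i)+C(\rho W)^2+\frac{2\sigma^2}{a_x}.$$

Integrate using $\int K_i(x)\,dx\le(2\rho)^p\mathbf 1\{\tilde X_i\in A'\}$, and take expectations. ∎

Apply the lemma with $A'=A$, $\tilde X_i=X_i$, $\rho=\eta/W$, and the last $\lceil\eta/\delta\rceil$ observations. The risk is at most $C(\eta^2+\nu\eta^{-p-1})$. Take $\eta=\nu^{1/(p+3)}$. ∎

### Proof of Theorem 3

The Kullback–Leibler divergence between the data laws of two plants is $K=(2\sigma^2)^{-1}\sum_iE(\phi_i-\phi_i')^2(X_i)$. The inequality $\int\min\{dP,dP'\}\ge e^{-K}/2$ [18, Lemma 2.6] gives, for $S\subset A$,

$$E\|\hat\phi_n-\phi_n\|_S^2+E'\|\hat\phi_n-\phi_n'\|_S^2\ge\tfrac14e^{-K}\|\phi_n-\phi_n'\|_S^2. \tag{16}$$

First take $\phi(z)=\sin z^{(1)}$ and the motions (15) with $d=\delta^{1/3}$. Then $K\le Cmd^2\le C$. The difference $\phi_n'-\phi_n$ is

$$2\sin(dx^{(1)}/2)\cos((W+d/2)x^{(1)})\quad\text{or}\quad2\sin(d/2)\cos(Wx^{(1)}+d/2).$$

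We have $\int_{1/2}^1\cos^2(\omega u+\theta)\,du\ge c$ for all $\omega\ge1$ and all $\theta$. Thus (16) with $S=Q$ gives the bound $c\delta^{2/3}$.

Next put $a_i=\min\{W,(n-i)\delta\}$, and use $T_ix=(W-3a_i/4)x$ or $T_ix=Wx-a_ie_1$. In both cases $T_iA$ misses $WQ$ when $n-i\ge W/\delta$, and the density of $T_iX_i$ is at most $CW^{-p}$. Let

$$h=\tfrac18\min\{1,\delta W^{p-1}\}^{1/(2r+p)}.$$

In (6), use signs at those $j\in2\mathbb Z^p$ for which $\{|z-hj|\le h\}\subset WQ$, and zeros elsewhere. There are at least $c(W/h)^p$ such cubes, with disjoint interiors.

Reversing one sign gives $K\le C(W/\delta)h^{2r}(h/W)^p\le C$. It changes $\phi_n$ on the cube $\{|Wx-hj|\le h\}$ by at least $ch^{2r}(h/W)^p$ in squared norm. As in Assouad's method, apply (16) on each cube, average over the signs, and sum. The maximal risk is at least $ch^{2r}$. ∎

### Proof of Theorem 4

We need a least-squares bound of the local entropy type (cf. [3], [8]) for observations that are not identically distributed.

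*Lemma 3:* Let $\mathcal G$ be a finite family of sequences $(G_i)_{i\in I}$ with $|G_i|\le1$. Put $N=\#I$ and $d(G)^2=N^{-1}\sum_{i\in I}\|G_i-\phi_i\|_S^2$. For a constant $c_1>0$, the fit $\hat G$ on $(I,S)$ satisfies

$$Ed(\hat G)^2\le C\min_Gd(G)^2+\frac1{c_1N}\log\sum_Ge^{-c_1Nd(G)^2}. \tag{17}$$

In particular, the last term is at most $CN^{-1}\log\#\mathcal G$.

*Proof:* Let $G^0$ minimize $d$. Let $u$ and $v$ be the values at $X_i$ of $(G_i-\phi_i)\mathbf 1_S$ and $(G_i^0-\phi_i)\mathbf 1_S$. The $i$th loss of $G^0$ minus that of $G$ is $V_i=v^2-u^2+2Z_i(u-v)$. For $\theta=\min\{1/(16\sigma^2),1/25\}$,

$$E[e^{\theta V_i}\mid X_i]\le e^{\theta(5v^2-3u^2)/4}\le1+\tfrac\theta2(3v^2-u^2).$$

Here we used $|u|,|v|\le2$ and $e^y\le1+y+y^2$ for $|y|\le1$. Since $\hat G=G$ implies $\sum V_i\ge0$,

$$P(\hat G=G)\le\exp\{\tfrac{\theta N}2(3f_+d(G^0)^2-f_-d(G)^2)\}.$$

With $c_1=\theta f_-/4$, this yields $Ee^{c_1Nd(\hat G)^2}\le e^{CNd(G^0)^2}\sum_Ge^{-c_1Nd(G)^2}$. Jensen's inequality gives (17). ∎

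*a) Preliminaries.* We may assume that $\varepsilon\le\varepsilon_0$. By translating $\phi$, we may also assume that $\lambda_n=0$. From (8),

$$\delta\le\varepsilon^3,\qquad\delta W^{p-1}\le\varepsilon^{2+p/r}. \tag{18}$$

Put $\Lambda=\log(W/\varepsilon)$. Then $\Lambda\le C\delta^{-1/7}$, by hypothesis if $p=1$, and because $W\le1/\delta$ if $p\ge2$.

Fix $s\in\mathcal S$. The shells have volume at most $Cs$, and $\varepsilon\le\eta\le1$. Since $s\ge\varepsilon^2$, we have $m\le q$. Since $sW\ge\zeta\ge\delta^{2/15}$, we have $k\ge\delta^{-13/15}/32-1\ge2q$ for small $\varepsilon_0$. The three blocks therefore have total length at most $2k$. For instants $i,l$ in these blocks,

$$|T_i-T_l|\le sW/16,\qquad W/2\le\omega_i\le3W,\qquad|T_i^{-1}T_l-\mathrm{id}|\le s/8.$$

In particular, $(T_i)$ is a 3-path, and $T_i^{-1}T_l$ sends $S_a$ into $S_{a+1}$ for $a=0,1$.

A fit at one instant can now be carried to any other. If $|U|\le BW$, then $U_l=UT_i^{-1}T_l$ is a $2B$-path with $U_i=U$. Also, $\psi\circ U_l-\phi_l=(\psi\circ U-\phi_i)\circ T_i^{-1}T_l$. A change of variables gives

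$$\|\psi\circ U_l-\phi_l\|_{S_a}\le C\|\psi\circ U-\phi_i\|_{S_{a+1}}. \tag{19}$$

*b) The nets.* For $B\in\{3,6\}$, record a $B$-path at every $\lfloor\eta/\delta\rfloor$th instant of $I$, starting with the first, and round its coefficients to $\eta\mathbb Z$. The first entry has at most $(CW/\eta)^{p+1}$ values. Each later entry has at most $C$ values given its predecessor. Keeping one path for each possible record gives a uniform $C\eta$-net $\Pi_B(I)$ with

$$\log\#\Pi_B(I)\le C(\#I\,\delta/\eta+\Lambda). \tag{20}$$

On a unit cube, $\mathcal H$ has a uniform $\eta$-net of log-cardinality at most $C\eta^{-p/r}$ [12]. On a cube of side $\ell$ the bound becomes $C(\ell^p\eta^{-p/r}+\log(2/\eta))$. For $\ell>1$ this follows by tiling. For $\ell<1$, quantize the Taylor polynomial of degree $r-1$ at the center and rescale the remainder.

The sets $T_iS_2$, $i\in I_1$, all lie in $\{z:\ \big||z|-\bar\omega\big|\le4sW\}$, where $\bar\omega$ is a multiple of $sW$ in $[W,2W]$ nearest to $\omega_n$. There are $1+1/s$ possible values of $\bar\omega$, and each such region is covered by $Cs^{1-p}$ cubes of side $sW$. For each region, classify the members of $\mathcal H$ by their nearest net elements on these cubes, and keep one member of each class. The resulting set $\Psi$ contains a function within $2\eta$ of $\phi$ on all the $T_iS_2$. Since $k\asymp sW/\delta$,

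$$\frac{\log\#\Psi}k\le C\delta W^{p-1}\big[\eta^{-p/r}+(sW)^{-p}\log(1/\varepsilon)\big]. \tag{21}$$

*c) Steps 1 and 2.* Let $D_1,D_2$ be the values of $d(\hat G)^2$ in these steps, and put

$$\tau_s=\varepsilon^2\Big[s^{1/4}+s^{p/(4r)}+\Big(\frac{\varepsilon^{1/r}}{sW}\Big)^p\log\frac1\varepsilon\Big]+\frac\Lambda q.$$

Some candidate in Step 1 has $d^2\le Cs\eta^2=C\varepsilon^2s^{1/2}$. Also, $\delta/\eta\le\varepsilon^2s^{1/4}$. Lemma 3 with (18), (20), and (21) gives $ED_1\le C\tau_s$.

Condition on the data in $I_1$. At some instant, the squared error of the first fit is at most $D_1$. By (19), there is a 6-path on $I_2$ along which $\hat\psi$ has squared error at most $CD_1$ on $S_1$. Approximate it in $\Pi_6(I_2)$ and apply Lemma 3 again. This gives

$$ED_2\le C(ED_1+s\eta^2+\delta/\eta+\Lambda/q)\le C\tau_s.$$

*d) Step 3.* Condition on the data in $I_1\cup I_2$. Let $(\hat U_i)$ be the path fitted in Step 2, and choose $i\in I_2$ at which its squared error is at most $D_2$. By (19), the map $U^*=\hat U_iT_i^{-1}T_n$ satisfies

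$$\|\hat\psi\circ U^*-\phi_n\|_{S_0}^2\le CD_2,\qquad|U^*-\hat U|\le12\delta\cdot2q+6\delta q=30q\delta.$$

For $|\Delta|\le30q\delta$, Taylor's formula gives, on $A$,

$$|\hat\psi\circ(\hat U+\Delta)-\hat\psi\circ\hat U-L\Delta|\le C(q\delta)^2\le C\varepsilon.$$

For $l\in I_3$ we have $|\phi_l-\phi_n|\le Cm\delta$. In $L_2(S_0)$ these two errors total at most $Cs^{1/2}(\varepsilon+m\delta)\le Cm^{-1/2}$. Write $d(\Delta)$ for the distance in Lemma 3 of the candidate $\hat\psi\circ(\hat U+\Delta)$, and put $y=\phi_n-\hat\psi\circ\hat U$. Then

$$\big|\,d(\Delta)-\|L\Delta-y\|_{S_0}\big|\le Cm^{-1/2}. \tag{22}$$

By (22) and the maximality of $\mathcal N$, we have $\min_{\mathcal N}d^2\le C(D_2+1/m)$.

The functions $L\Delta$, $\Delta\in\mathcal N$, are $m^{-1/2}$-separated in a linear space of dimension at most $p+1$. By (22) and a volume comparison, at most $C(1+u)^{p+1}$ of them have $d(\Delta)\le um^{-1/2}$. The sum in (17) is therefore bounded by a constant, and

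$$E\|\hat g_s-\phi_n\|_{S_0}^2\le C(ED_2+1/m)\le C\tau_s.$$

*e) Summation.* There are at most $C\log(1/\varepsilon)$ shells, each with $sW\ge\zeta$. Hence

$$\sum_{s\in\mathcal S}\tau_s\le C\varepsilon^2\Big[1+\Big(\frac{\varepsilon^{1/r}}\zeta\Big)^p\log\frac1\varepsilon\Big]+C\delta^{5/6-1/7}\log\frac1\delta\le C\varepsilon^2$$

because $1/r>2/(2r+1)$ and $5/6-1/7>2/3$.

It remains to treat the layer $\Omega=\{x\in A:1-|x|\le s_*/2\}$. If $s_*<2\varepsilon^2$, its volume is at most $C\varepsilon^2$, which suffices.

Otherwise $s_*W<2\zeta$. The function $u=\hat g_{s_*}-\phi_n$ has $r$th derivatives bounded by $CW^r$. Tile $A$ by cubes of side $s_*/2$. Pair each cube in $\Omega$ with a touching cube in the shell $S_0$ of $s_*$, so that each inner cube is used at most $3^p$ times. On each pair, $u$ is within $C\zeta^r$ of a polynomial of degree less than $r$. By equivalence of norms and scaling, the $L_2$ norm of that polynomial on one cube is at most $C$ times its norm on the other. Thus

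$$\|u\|_\Omega^2\le C\|u\|_{S_0}^2+Cs_*\zeta^{2r}.$$

Finally, $s_*\zeta^{2r}\le2\zeta^{2r+1}=2\varepsilon^2$. This proves the upper bound, and Theorem 3 gives (10). ∎

### Proof of Theorem 5

Within a frame, the maps $T_i$ differ by at most $\eta$. Over all frames, $|T_i-T_n|\le2\eta W$, so $W/2\le\omega_i\le3W$ and $|T_i^{-1}T_n-\mathrm{id}|\le4\eta$. Fix an instant $i_l$ in frame $l$. Rounding $T_{i_l}^{-1}T_n$ gives $U_l^*\in\mathcal U$ with $|\phi_{i_l}\circ U_l^*-\phi_n|\le C\eta$ on $A$.

Fix $l,a,U$. Let $N$ count the pairs (11), and let $M$ be the sum of $(Y_i-Y_j)^2$ over them. For $x\in A'$, the cube of radius $\rho$ about $Ux$ lies in $A$. Hence $EN\asymp m^2\rho^p$. Given that a pair satisfies (11), $X_j$ has a density $f_U\ge c$ on $A'$ that depends only on $U$.

For such a pair, $|\phi_i(X_i)-\phi_{i_l}(UX_j)|$ and $|\phi_j(X_j)-\phi_n(X_j)|$ are at most $C\eta$. Consequently $EM/EN$ is within $C\eta$ of

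$$H_l(U)=2\sigma^2+\int_{A'}\big(\phi_{i_l}(Ux)-\phi_n(x)\big)^2f_U(x)\,dx.$$

Pairs with no common index are independent. Two pairs with exactly one common index both satisfy (11) with probability at most $C\rho^{2p}$. The outputs have bounded conditional fourth moments. It follows that

$$\frac{\operatorname{var}M+\operatorname{var}N}{(EN)^2}\le C\Big(\frac1{m^2\rho^p}+\frac1m\Big).$$

Since $R\le C\log(W/\eta)$, the second condition in (12) gives $m\rho^{p/2}\ge(Cc_0\eta^2)^{-1}$. For small $c_0$, the last display is thus at most $\eta^2/4$. By Chebyshev's inequality, with probability at least $3/4$ both $M$ and $N$ are within $\eta EN$ of their means. In that case $|M/N-H_l(U)|\le C\eta$.

The $R$ averages are independent. By Hoeffding's inequality, their median violates this bound with probability at most $e^{-R/8}$. So, outside an event of probability $\eta$, the bound holds for the medians for all $l$ and $U$. Comparing $\hat U_l$ with $U_l^*$ then gives

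$$\|\phi_i\circ\hat U_l-\phi_n\|_{A'}^2\le C\eta$$

for every $i$ in every frame $l\ge1$.

Condition on the first halves of the frames and apply Lemma 2 with $G_i=\phi_i\circ\hat U_l$. Its density assumption holds because $\hat U_lA'\subset A$ and the dilation of $\hat U_l$ lies in $[1/2,3/2]$. Since $\#I\ge cW\eta/\delta$, the error on $A'$ is at most

$$C(\eta+\eta^2+\delta W^{p-1}\eta^{-p-1})\le C\eta.$$

After truncation, the exceptional event and the set $A\setminus A'$ each add at most $C\eta$. Registration examines at most $W\,\#\mathcal U\,Rm^2$ pairs, which gives the operation count. ∎

### Proof of Theorem 6

For large $n$, reserve the last $m=\lceil\log n\rceil$ observations and put $n'=n-m$. For each $W\in\{1,2,4,\dots\}$ with $W^p\le n'/\log^8n$, form an estimate of $\phi_{n'}$ with

$$\delta_W=W^{1-p}/\log^8n.$$

Use Theorem 4 if $p=1$, and Theorem 5 with $\eta=(\log n)^{-1/p}$ if $p\ge2$. In both cases the conditions on $W,\delta_W,n'$ hold for large $n$, and the risk bounds tend to zero uniformly in $W$.

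Add one more candidate, namely the truncated estimate (5) from the last $m$ of the first $n'$ observations, with $A'=A$, $\tilde X_i=X_i$, and $\rho=m^{-1/(2p)}$. Choose among these $O(\log n)$ candidates by least squares on the reserved observations.

If $|\omega_{n'}|<1$, Lemma 2 with $W=1$ shows that the additional candidate has risk $o(1)$. Otherwise we may assume that $\omega_{n'}\ge1$, replacing $\phi(z)$ by $\phi(-z)$ and all $T_i$ by $-T_i$ if necessary. Take the dyadic $W$ with $W\le\omega_{n'}<2W$. It is on the list for large $n$ because $pt<1$. On the last $n'/6$ instants before $n'$ the speed is $O(n^{-b})$, which is at most $\delta_W$ because $b>(p-1)t$. By Remark 1, this candidate has risk $o(1)$.

The regression changes by $O(mn^{-b})=o(1)$ over the reserved block. By Lemma 3, the risk of the chosen candidate is at most $o(1)+C(\log\log n)/m$, which tends to zero. For $p\ge2$, each candidate is computed in time polynomial in $n$. ∎
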